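# OPTIMAL DETECTION OF A KNOWN RELATIVE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two real samples either have the same law or have a given relative density $r$, the reference distribution being unknown. We ask how many observations are needed to decide. For equal sample sizes and every $r$, we determine this number up to one logarithmic factor, through an explicit index built from the pair correlations of the ranked labels. We then find, with no logarithmic loss and for all sample sizes, the distance from $1$ beyond which every member of a Besov ball of smoothness $\alpha$ is detectable. For two samples of size $n$ it is $n^{-1/2}$, $n^{-7\alpha/(8\alpha+6)}$, $n^{-2\alpha/(4\alpha+1)}$ or $n^{-5\alpha/(4\alpha+4)}$, with transitions at $\alpha=1$, $5/12$ and $1/4$. In particular, for $\alpha\le 5/12$, knowing the alternative exactly does not improve the worst-case rate.

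**Keywords:** Relative density, two-sample problem, rank tests, sample complexity, minimax testing.

**AMS Subject Classification:** 62G10; 62G30; 62C20.

## 1. Introduction

### 1.1. Statistical model

We observe independent samples $X_1,\dots,X_n$ and $X_{0,1},\dots,X_{0,n_0}$, with distribution functions $F,F_0$ and densities $f,f_0$. The density $f_0$ is positive on an interval that carries both laws, and is otherwise arbitrary. The relative density
$$r=(f/f_0)\circ F_0^{-1}$$
is the density of $F_0(X_1)$. It can be any probability density on $(0,1)$, and $r=1$ means that $F=F_0$. We parametrize the model by $(r,F_0)$ and write
$$N=n+n_0,\qquad \bar n=(1/n+1/n_0)^{-1}.$$

A possibly randomized test $\psi$ *detects* $r$ if
$$\mathbb E_{1,F_0}\psi\le 1/4\quad\text{and}\quad \mathbb E_{r,F_0}\psi\ge 3/4\qquad\text{for every }F_0 .$$
We call $r$ *detectable* when such a test exists. The test is allowed to depend on $r$. Our question is which relative densities are detectable at given sample sizes.

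### 1.2. Motivation

Chagny and Lacour (2015) proved that a relative density of smoothness $\alpha\ge1$ can be estimated at the optimal squared rate $\bar n^{-2\alpha/(2\alpha+1)}$. A distinctive feature of their work is that regularity is imposed on $r$ alone, and none on $f_0$. For comparable sample sizes, their rate is the one available when $F_0$ is known. Their simulations then examine relative densities close to $1$, and the respective roles of the two sample sizes. This suggests measuring the cost of an arbitrary $F_0$ in the simplest decision problem of their model, that of $1$ against a single $r$.

When $F_0$ is known, the required sample size is of the order of the inverse squared Hellinger distance between $r$ and $1$, and smoothness is irrelevant. When $F_0$ is unknown, the most powerful rank test is given by the formula of Hoeffding (1951); see also Lehmann (1953). That formula is an $N$-fold integral, from which the power is hard to read. Classical theory evaluates the power for local alternatives of a fixed shape (Hájek and Šidák, 1967; Bickel and van Zwet, 1978), or in the Bahadur sense (Hájek, 1974). It finds that linear rank statistics lose nothing to first order. These results are not uniform in $r$.

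Minimax theory is uniform, but it treats an unknown alternative. For smooth densities, the $L^2$ separation rate is $\bar n^{-2\alpha/(4\alpha+1)}$ (Ingster, 1987; Butucea and Tribouley, 2006; Arias-Castro et al., 2018).

The closest work is that of Diakonikolas et al. (2015). They consider two arbitrary unknown laws which are $\varepsilon$ apart in $L^1$ on some partition into $k$ intervals, and show that the sample complexity is of order $\max(k^{4/5}\varepsilon^{-6/5},k^{1/2}\varepsilon^{-2})$. We borrow two of their ideas: the reduction to ranks by Ramsey's theorem, and the use of the runs statistic of Wald and Wolfowitz (1940) against very fast oscillations. To our knowledge, earlier work gives neither the sample size required by an individual $r$, nor the rates for a known alternative.

### 1.3. Contribution and overview

Section 2 introduces an index that involves only correlations between pairs of ranked labels. The central fact, Proposition 1, is that these pairs control the whole rank likelihood.

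Section 3 contains the two main results. Theorem 2 gives the sample size required by any $r$, without regularity or boundedness assumptions, up to one logarithm. Theorem 3 gives the exact detection rate for a known member of a Besov ball, for all $n$ and $n_0$. For comparison, Theorem 4 gives the rate for an unknown member.

Section 4 presents examples, which show in particular that both bounds of Theorem 2 are attained. All proofs are in Section 5.

## 2. The pair-correlation index

### 2.1. Pooled scale and labels

Let $\lambda=n/N$ and $\sigma^2=\lambda(1-\lambda)$, so that $\bar n=N\sigma^2$. Give the label $(1-\lambda)/\sigma$ to an observation from $F$, and the label $-\lambda/\sigma$ to one from $F_0$. The *word* of a double sample is its sequence of labels, read in increasing order of the observations. Its law does not depend on $F_0$.

A *mixture draw* comes from $F$ with probability $\lambda$, and from $F_0$ otherwise. The law $\pi$ of its label has mean $0$ and variance $1$. Its *position* is its image under $H=\lambda F+(1-\lambda)F_0$, and is uniform on $[0,1]$. Given the position $t$, the label has density $y\mapsto1+g(t)y$ with respect to $\pi$, and hence mean $g(t)$, where
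$$g(t(u))=\sigma\,\frac{r(u)-1}{\lambda r(u)+1-\lambda},\qquad t(u)=\int_0^u(\lambda r+1-\lambda).\tag{1}$$
We set $g=0$ outside $[0,1]$. If $n=n_0$, the labels are $\pm1$ and $|g|\le1$.

### 2.2. Definition of the index

Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For a bounded measurable $v:\mathbb R\to\mathbb R$ and $J\le\infty$, put
$$\mathcal I_J(v)=\sup_{s\in\mathbb R,\ e=\pm1}\ \sum_{1\le i<j\le J}\Big(\mathbb E\big[v(s+eT_i)\,v(s+eT_j)\big]\Big)^2 .\tag{2}$$
Each expectation is the mean product of the $i$th and $j$th labels met when one starts at $s$ and moves in direction $e$. With $g$ given by (1) for $\lambda=1/2$, define
$$I(M)=\mathcal I_\infty\big(g(\cdot/M)\big),\qquad N_r=\inf\{M>0:\ I(M)\ge1\}.\tag{3}$$

### 2.3. A criterion for non-detectability

The rank likelihood contains correlations of all orders. It is nevertheless enough to examine those of order two.

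**Proposition 1.** *There is a numerical constant $\delta_1>0$ with the following property. Let $n,n_0\ge1$ and $M=10^5N$. Let $v:\mathbb R\to[-1,1]$ be measurable and equal to $g(\cdot/M)$ on $[0,M]$. If $\mathcal I_M(v)\le\delta_1^2$, then $r$ is not detectable.*

We make no attempt to optimize constants.

## 3. Optimal detection

### 3.1. Optimality in the oracle sense

Let $n^*(r)$ be the least $n$ for which $r$ is detectable from two samples of size $n$.

**Theorem 2.** *There are numerical constants $c,C>0$ such that, for every probability density $r\ne1$ on $(0,1)$, the number $N_r$ is finite and*
$$c\,N_r\ \le\ n^*(r)\ \le\ C\,N_r\ln(2+N_r).$$

The lower bound applies to all tests. The upper bound is achieved by a truncated quadratic form in the ranked labels, averaged over subsamples and maximized over the starting point. Thus quadratic rank statistics are optimal, up to a logarithm, against every alternative.

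### 3.2. Optimality in the minimax sense

Let $\|\cdot\|$ be the $L^2$ norm, and let $r_m$ be the projection of $r$ onto the trigonometric polynomials of degree at most $m$. Fix $\alpha>0$, $L>0$ and $B>1$. Let $\mathcal F_\alpha$ be the set of densities such that
$$1/B\le r\le B,\qquad \|r-r_m\|\le Lm^{-\alpha}\quad\text{for all }m\ge1 .$$
The second condition describes a ball of the periodic Besov space $\mathcal B^\alpha_{2,\infty}$. Put
$$\rho=\max\Big\{\bar n^{-1/2},\ \min\Big[(\bar n^4N^3)^{-\frac{\alpha}{8\alpha+6}},\ \bar n^{-\frac{2\alpha}{4\alpha+1}}\Big],\ (\bar n^2N^3)^{-\frac{\alpha}{4\alpha+4}}\Big\}.$$

**Theorem 3.** *There are constants $c,C>0$, depending only on $(\alpha,L,B)$, such that for all $n,n_0\ge2$:*

(i) *every $r\in\mathcal F_\alpha$ with $\|r-1\|\ge C\rho$ is detectable;*

(ii) *some $r\in\mathcal F_\alpha$ with $\|r-1\|\ge c\rho$ is not detectable.*

An equivalent description is $\rho=D^{-\alpha}$, where $D\ge1$ solves
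$$\bar nD^{-2\alpha}=\sqrt{d(D)},\qquad d(D)=\begin{cases}1,&D\le N^{1/2},\\ D^3N^{-3/2},&N^{1/2}\le D\le N^{3/4},\\ D,&N^{3/4}\le D\le N,\\ D^4N^{-3},&D\ge N.\end{cases}\tag{4}$$

*Remark 1.* The second line of (4) has the following interpretation. Over $k$ consecutive ranks, positions fluctuate by about $\sqrt k/N$. A pattern of frequency $D$ therefore stays in phase over $(N/D)^2$ ranks. The word has $D^2/N$ such segments, and each segment has $D/\sqrt N$ plausible offsets. A single known function is thus spread over $D^3N^{-3/2}$ directions.

### 3.3. Comparison with an unknown alternative

The next result is a Besov counterpart, for arbitrary sample sizes, of the theorem of Diakonikolas et al. (2015). Put
$$\bar\rho=\max\big\{\bar n^{-\frac{2\alpha}{4\alpha+1}},\ (\bar n^2N^3)^{-\frac{\alpha}{4\alpha+4}}\big\}.$$
This corresponds to (4) with $d$ replaced by $\bar d(D)=\max(D,D^4N^{-3})$.

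**Theorem 4.** *There are constants $c,C>0$, depending only on $(\alpha,L,B)$, such that the following holds for all $n,n_0\ge2$. A single test detects all $r\in\mathcal F_\alpha$ with $\|r-1\|\ge C\bar\rho$, and no single test detects all $r\in\mathcal F_\alpha$ with $\|r-1\|\ge c\bar\rho$.*

**Corollary 1.** *For $n=n_0$, the detection rates are as follows.*

| Smoothness | $r$ known | $r$ unknown |
|---|---|---|
| $\alpha\ge1$ | $n^{-1/2}$ | $n^{-2\alpha/(4\alpha+1)}$ |
| $5/12\le\alpha\le1$ | $n^{-7\alpha/(8\alpha+6)}$ | $n^{-2\alpha/(4\alpha+1)}$ |
| $1/4\le\alpha\le5/12$ | $n^{-2\alpha/(4\alpha+1)}$ | $n^{-2\alpha/(4\alpha+1)}$ |
| $0<\alpha\le1/4$ | $n^{-5\alpha/(4\alpha+4)}$ | $n^{-5\alpha/(4\alpha+4)}$ |

So $\alpha\ge1$ is exactly the range in which the parametric rate survives ignorance of $F_0$. For $\alpha\le5/12$, one explicit function is as hard to detect as the whole ball.

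For $\alpha<1/4$, the upper bound comes from a Poissonized runs test. The runs test has zero efficiency against normal location and scale alternatives (Mood, 1954). Here its worst-case rate cannot be improved even by tests that know $r$.

## 4. Examples

### 4.1. Two samples with close distributions

Take $n=n_0$. Any $g:[0,1]\to(-1,1)$ with integral zero arises from $f=1+g$ and $f_0=1-g$. The following claims are proved in Section 5.6.

(a) *A weak, slow oscillation.* If $r(u)=1+\varepsilon\cos(2\pi u)$ with $0<\varepsilon\le1/2$, then $n^*(r)\asymp N_r\asymp\varepsilon^{-2}$. The lower bound of Theorem 2 is attained.

(b) *A narrow bump.* Let $g=\frac12\mathbf 1_{[1/2-w,1/2)}-\frac12\mathbf 1_{[1/2,1/2+w)}$. As $w\to0$, we have $n^*(r)\asymp N_r\ln N_r\asymp w^{-1}\ln(1/w)$. The upper bound is attained, so the logarithm cannot be removed from Theorem 2.

(c) *A fast oscillation.* Let $g(t)=\frac12\cos(2\pi Dt)$ on $[0,1]$, with $D$ a large integer. Then $n^*(r)\le CD^{4/5}$. If the pair correlations in (2) were replaced by the means $\mathbb Ev(s+eT_i)$, which govern linear rank statistics, then (3) would give at least $cD/\sqrt{\ln D}$. First-order information therefore does not suffice.

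### 4.2. Influence of the two sample sizes

The estimation rate of Chagny and Lacour depends only on $\bar n\asymp\min(n,n_0)$. In (4) the two sizes act differently: the smaller one sets the strength of the signal, and the larger one sets the resolution.

For instance, $\rho\asymp\bar n^{-1/2}$ holds if and only if $N\gtrsim\bar n^{1/\alpha}$. When $\alpha<1$, a reference sample of size of order $n^{1/\alpha}$ is thus necessary and sufficient to recover the rate $n^{-1/2}$ of a known $F_0$.

## 5. Proofs

### 5.1. Preliminary notations and results

#### 5.1.1. Notations

The constants $c,C$ may change from line to line. They depend on $(\alpha,L,B)$ in Sections 5.4 and 5.5, and are numerical elsewhere. We write $\gamma_i$ for the density of $T_i$, and $\mathrm i=\sqrt{-1}$. The total variation distance TV and the divergence $\chi^2$ compare the alternative with the null hypothesis. Recall that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

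Suppose that, given a random vector $Z$, finitely many labels are independent with densities $1+v(Z_i)y$. If only the labels are observed, then
$$1+\chi^2=\mathbb E\prod_i\big(1+v(Z_i)v(Z_i')\big),\tag{5}$$
where $Z'$ is an independent copy of $Z$.

A *Poisson sample of intensity $M$* consists of independent Poisson numbers of observations from $F$ and $F_0$, with means $\lambda M$ and $(1-\lambda)M$. Its positions, multiplied by $M$, form a unit-rate Poisson process on $[0,M]$. Given these points, the labels are independent, with means given by $g(\cdot/M)$. *Padding* the word with independent labels of law $\pi$ amounts to continuing the process outside $[0,M]$. Our tests accept the null hypothesis if they run out of observations.

#### 5.1.2. Useful tools

We use four standard results.

- *Bonami's inequality* (O'Donnell, 2014, Chapter 9). A polynomial $Q$ of degree two in independent fair signs satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$.
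- *Rudin–Shapiro signs* (Rudin, 1959). If $K$ is a power of two, there are signs $\zeta_k$ such that $|\sum_{k=K}^{2K-1}\zeta_ke^{\mathrm ikx}|\le\sqrt{2K}$ for all $x$.
- *Mecke's formula* (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Xi$ of intensity measure $\mu$, we have $\mathbb E\sum_{x\in\Xi}\Phi(x,\Xi)=\int\mathbb E\Phi(x,\Xi\cup\{x\})\,\mu(dx)$, and likewise for pairs of distinct points.
- *Poincaré's inequality* (ibid., Chapter 18). For square-integrable $\Phi(\Xi)$, we have $\operatorname{Var}\Phi(\Xi)\le\int\mathbb E(\Phi(\Xi\cup\{x\})-\Phi(\Xi))^2\mu(dx)$.

We also use *subsampling*. Suppose that the numbers of observations from $F$ and $F_0$ are binomial, with means at least $99n$ and $99n_0$. By Chebyshev's inequality, they are at least $n$ and $n_0$ with a probability exceeding $0.97$, which does not depend on $r$. On that event, selecting $n$ and $n_0$ of them at random reproduces our model. The selection can also be performed on the word alone. Hence the total variation distance at sizes $(n,n_0)$, for samples or for words, is at most $1/0.97$ times that of the larger experiment.

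#### 5.1.3. Reduction to ranks

**Lemma 5.** *If $r$ is detectable, the laws of the word under $r$ and under $1$ satisfy $\mathrm{TV}\ge1/2$.*

*Proof.* Let $\psi:\mathbb R^N\to[0,1]$ detect $r$, and fix $\eta>0$. For positive integers $k_1<\dots<k_N$ and a permutation $\tau$, let $a_\tau(k)$ be the mean of $\psi$ over $\prod_i[k_{\tau(i)},k_{\tau(i)}+1)$. Colour $k$ by the vector $(a_\tau(k))_\tau$, rounded to precision $\eta$. Ramsey's theorem gives an infinite set $\mathcal K$ and numbers $a_\tau\in[0,1]$ such that $|a_\tau(k)-a_\tau|\le\eta$ whenever all $k_i\in\mathcal K$.

Take the first $q$ intervals $[k,k+1)$ with $k\in\mathcal K$. Let $F_0$ put mass $1-1/q$ uniformly on their union, and mass $1/q$ uniformly on its convex hull. Each interval then has mass at most $1/q$.

As $q\to\infty$, the density $(r\circ F_0)f_0$ is within $o(1)$ in $L^1$ of a mixture of uniform densities on these intervals. This is clear for $r$ continuous on $[0,1]$, and follows in general by $L^1$ approximation. Moreover, the probability that two observations share an interval tends to zero.

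Therefore $|\mathbb E_{r,F_0}\psi-\mathbb E_ra_R|\le\eta+o(1)$, where $R$ is the rank vector, and the same holds under $1$. So $\mathbb E_ra_R-\mathbb E_1a_R\ge1/2-2\eta$. By exchangeability within each sample, the word is sufficient for $R$. Let $\eta\to0$. □

### 5.2. Proof of Proposition 1

We break the product (5) into blocks by erasing some labels. Let $p=10^{-3}$, and let $J$ be a multiple of $4$. Declare $0$ and $J$ to be *cuts*. Declare each multiple of $4$ between them to be a cut independently with probability $1-p$. A *block* is the set of indices lying strictly between two consecutive cuts.

Independently of the cuts, take two independent Poisson sequences $Z_i=s+T_i$ and $Z_i'=s'+T_i'$, with $Z_0=s$ and $Z_0'=s'$. Let $\mathcal G$ be generated by the cuts and by the values of $Z$ and $Z'$ at the cuts. Given $\mathcal G$, the points inside the blocks form independent families of uniform order statistics. For each block $b$, define $W_b$ by
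$$1+W_b=\mathbb E\Big[\prod_{i\in b}\big(1+v(Z_i)v(Z_i')\big)\,\Big|\,\mathcal G\Big],\qquad\text{and put}\quad \Pi=\prod_b(1+W_b).$$
When $|v|\le1$, every factor $1+W_b$ is nonnegative.

**Lemma 6.** *There is a numerical $\delta_0\in(0,1]$ such that, if $|v|\le1$ and $\mathcal I_J(v)\le\delta^2$ with $0<\delta\le\delta_0$, then for all $s,s'$,*
$$\mathbb E(\Pi^2-1)_+\le C\delta.\tag{6}$$
*Moreover, the coefficients $c_S=\mathbb E\prod_{i\in S}v(s+T_i)$ satisfy*
$$\sum_{\emptyset\ne S\subset\{1,\dots,J-1\}}p^{|S|}c_S^2\le C\delta.\tag{7}$$

The lemma is proved below. It also applies in the backward direction, since $v(-\cdot)$ has the same index as $v$.

To prove the proposition, take $M-1$ mixture draws. Let $Z_1<\dots<Z_{M-1}$ now be their positions multiplied by $M$, with $Z_0=0$ and $Z_M=M$. Choose cuts as above with $J=M$. Consider the experiment that reveals the cuts and the labels at all other indices.

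Condition on $M/2$ being a cut, which has probability $1-p$. By (5), $1+\chi^2=\mathbb E[\Pi_{\rm left}\Pi_{\rm right}]$, where the two factors collect the blocks in the two halves. Thus
$$\chi^2\le\tfrac12\mathbb E(\Pi_{\rm left}^2-1)_++\tfrac12\mathbb E(\Pi_{\rm right}^2-1)_+ .$$
The sequence $Z$ is distributed as $T$ given $T_M=M$. So the law of $(Z_i)_{i\le M/2}$ has density $\gamma_{M/2}(M-T_{M/2})/\gamma_M(M)$ with respect to that of $(T_i)_{i\le M/2}$. By Stirling's formula this density is bounded by a numerical constant. The same holds for $Z'$, and for the right half read backwards from $M$.

If $\delta_1\le\delta_0$, then (6) gives $\chi^2\le C\delta_1$. Removing the conditioning, we obtain $\mathrm{TV}\le p+C\sqrt{\delta_1}$.

Now retain every multiple of $4$ that is not a cut. Retain each index not divisible by $4$ with probability $p$. All indices are then retained independently with probability $p$, and all retained labels have been observed. This produces the word of a sample whose two sizes are binomial, with means at least $99n$ and $99n_0$.

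By subsampling, the words at sizes $(n,n_0)$ satisfy $\mathrm{TV}\le(p+C\sqrt{\delta_1})/0.97$. This is below $1/2$ for small $\delta_1$, and Lemma 5 concludes the proof. □

#### 5.2.1. Proof of Lemma 6

*Step 1: one block.* Consider a block of size $k\ge3$ whose cuts have positions $x<y$. Put $\ell=y-x$ and $G(z)=\int_x^zv$, and define
$$\omega^2=\ell^{-2}G(y)^2+\ell^{-3}\int_x^yG^2 .$$
For a subset $S$ of the block, let $\mu_S=\mathbb E[\prod_{i\in S}v(Z_i)\mid\mathcal G]$. We claim that
$$\mu_{\{i\}}^2\le4k^3\omega^2,\qquad |\mu_S|\le4k^3\omega^2\quad\text{if }|S|\ge2.\tag{8}$$

Split $(x,y)$ at $j<k$ independent uniform points $U_l$, and let $\Theta_j$ be the largest absolute increment of $G$ over one of the resulting gaps. Since $\Theta_j^2\le4(G(y)^2+\sum_lG(U_l)^2)$, we have $\mathbb E\Theta_j^2\le4k\ell^2\omega^2$. After renumbering the block,
$$\mu_S=\frac{k!}{\ell^k}\int_{x<z_1<\dots<z_k<y}\ \prod_{i\in S}v(z_i)\,dz .$$

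If $S=\{i\}$, integrate first in $z_i$. This gives an increment of $G$ over a gap of the remaining points, so $|\mu_S|\le k\ell^{-1}\mathbb E\Theta_{k-1}$.

If $|S|\ge2$, integrate first in two variables of $S$. This gives a product of two increments, or half a squared increment when the variables are adjacent. Bounding the other factors by $1$ yields $|\mu_S|\le k^2\ell^{-2}\mathbb E\Theta_{k-2}^2$. This proves (8).

Let primes refer to $Z'$, so that $W_b=\sum_{\emptyset\ne S\subset b}\mu_S\mu_S'$. Write $W_b=W_b^{(1)}+W_b^{(2)}$, where $W_b^{(1)}$ collects the singletons. By (8), the bound $|\mu_S|\le1$ and the Cauchy–Schwarz inequality,
$$|W_b^{(2)}|+(W_b^{(1)})^2+W_b^2\le C\,5^{|b|}\,\omega_b^2\,\omega_b'^2.\tag{9}$$

*Step 2: return to pair correlations.* If $U_1,U_2,U_3$ are independent and uniform on $(x,y)$, then
$$\omega^2=\mathbb E\big[v(U_1)v(U_2)\big(1+\mathbf 1_{\max(U_1,U_2)<U_3}\big)\big].$$
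Given $\mathcal G$, such a triple is obtained by evaluating $Z$ at a uniformly chosen ordered triple of distinct indices of the block. The indicator then depends on the indices only.

Write $c_{ij}=\mathbb E[v(Z_i)v(Z_j)]$, and define $c'_{ij}$ likewise. It follows that $\mathbb E[\omega_b^2\mid\text{cuts}]\le2\max_{i<j\text{ in }b}|c_{ij}|$. The two sequences are independent given the cuts, so
$$\mathbb E[\omega_b^2\omega_b'^2\mid\text{cuts}]\le2\sum_{i<j\text{ in }b}(c_{ij}^2+c_{ij}'^2).$$
A given index belongs to a block of size $4l+3$ with probability at most $(l+1)p^l$. Since $5^4p<1$,
$$\mathbb E\sum_b5^{|b|}\omega_b^2\omega_b'^2\le C\sum_{i<j\le J}(c_{ij}^2+c_{ij}'^2)\le C\delta^2.\tag{10}$$

*Step 3: the sum over blocks.* If $i$ and $j$ lie in different blocks, conditional independence gives $\mathbb E[\mu_{\{i\}}\mu_{\{j\}}\mid\text{cuts}]=c_{ij}$. Hence, by (9) and (10),
$$\mathbb E\Big(\sum_bW_b^{(1)}\Big)^2\le\mathbb E\sum_b(W_b^{(1)})^2+2\sum_{i<j\le J}|c_{ij}c_{ij}'|\le C\delta^2 .$$
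Put $\Sigma=\sum_bW_b$. Using (9) and (10) again, we find a numerical $C_1$ such that
$$\mathbb E|\Sigma|\le C_1\delta,\qquad\mathbb E\sum_bW_b^2\le C_1\delta^2.\tag{11}$$
These bounds hold for all starting points and all horizons $J'\le J$ divisible by $4$.

*Step 4: from the sum to the product.* We use a stopping argument of John–Nirenberg type (see Garsia, 1973). Number the blocks from left to right, and let $\Sigma_b$ be the partial sums of the $W_b$. Let $\mathcal G_b$ contain the cuts and their positions up to the end of block $b$.

Given $\mathcal G_b$, the remaining blocks form a system of the same kind, with new starting points and a shorter horizon. So (11) gives $|\Sigma_b-\mathbb E[\Sigma\mid\mathcal G_b]|\le C_1\delta$. Let $\tau$ be the first $b$ with $\Sigma_b>1$. If $C_1\delta\le1/2$, Doob's inequality gives $\mathbb P(\tau<\infty)\le2C_1\delta$.

Let $\Lambda\le4^J$ be the supremum of $\mathbb E\Pi^2$ over all starting points and horizons at most $J$. On $\{\tau=\infty\}$ we have $\Pi^2\le e^{2\Sigma}$ and $\Sigma\le1$, so $(\Pi^2-1)_+\le e^2|\Sigma|$. On $\{\tau<\infty\}$ we have $\prod_{b<\tau}(1+W_b)^2\le e^2$. Conditioning on $\mathcal G_\tau$ gives
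$$\mathbb E[\Pi^2;\tau<\infty]\le e^2\Lambda\,\mathbb E[(1+W_\tau)^2;\tau<\infty]\le2e^2\Lambda\Big(\mathbb P(\tau<\infty)+\mathbb E\sum_bW_b^2\Big)\le C\delta\Lambda .$$
Thus $\mathbb E(\Pi^2-1)_+\le C\delta(1+\Lambda)$. Taking the supremum gives $\Lambda\le1+C\delta(1+\Lambda)$, so $\Lambda\le2$ when $\delta_0$ is small. This proves (6).

Finally take $s=s'$. Expanding the product gives
$$\mathbb E\Pi=\sum_S\mathbb P(S\text{ contains no cut})\,c_S^2\ge\sum_Sp^{|S|}c_S^2 .$$
Since $\Pi-1\le(\Pi^2-1)_+$, inequality (7) follows. □

### 5.3. Proof of Theorem 2

Here $\lambda=1/2$. We need some elementary properties of the index.

**Lemma 7.** *The supremum defining $I(M)$ may be restricted to $s\in[0,M]$. The function $I$ is continuous on $(0,\infty)$, and is positive if $r\ne1$. For every integer $k\ge1$,*
$$I(M)\le\|g\|_\infty^4M^2/2,\qquad I(kM)\ge k\,I(M).$$

In particular, $0<N_r<\infty$ and $I(N_r)=1$.

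*Lower bound.* Let $M=2\cdot10^5n$ and $k=\lceil\delta_1^{-2}\rceil$. If $kM<N_r$, then $I(M)\le I(kM)/k<\delta_1^2$, and Proposition 1 shows that $r$ is not detectable. Hence $n^*(r)\ge cN_r$.

*Upper bound.* By continuity, there is $M\le N_r$ with $I(M)=\delta_0^2$. Choose $s\in[0,M]$, a direction, and a multiple $J$ of $4$ such that the corresponding correlations satisfy $\sum_{i<j<J}c_{ij}^2\ge\delta_0^2/4$. Let $Y_1,Y_2,\dots$ be the labels of a Poisson sample of intensity $M$, read from $s$ in that direction and padded. Put
$$Q=\sum_{i<j<J}c_{ij}Y_iY_j\Big/\Big(\sum_{i<j<J}c_{ij}^2\Big)^{1/2}.$$
Under the null hypothesis, $Q$ has mean $0$ and variance $1$. Under $r$, its mean is at least $\delta_0/2$.

Expand $Q^2=\sum_{|S|\le4}q_S\prod_{i\in S}Y_i$. Bonami's inequality gives $\sum q_S^2\le81$. Therefore, by (7),
$$\mathbb E_rQ^2=\sum_Sq_Sc_S\le9(1+Cp^{-4})^{1/2}.$$
Truncating $Q$ at a large numerical level thus gives a bounded statistic $\tilde Q$, whose mean under $r$ exceeds its null mean $m_0$ by at least $\delta_0/4$.

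The starting point is unknown on the scale of the observations, so we scan. Let $q=\lceil C_2\ln(2+N_r)\rceil$ and $n=\lceil8qN_r\rceil$. Extract $q$ independent Poisson samples of intensity $M$, and give each its own padding sequence. By Markov's inequality, we run out of observations with probability at most $1/8$.

For each $x\in[-\infty,\infty]$, read every subsample from $x$ in the chosen direction, and average the $q$ values of $\tilde Q$. Reject if one of these averages exceeds $m_0+\delta_0/8$.

Under $r$, the choice $x=H^{-1}(s/M)$ gives such an average except with probability $e^{-cq}$, by Hoeffding's inequality. Under the null hypothesis, the labels are fair signs independent of the pooled observations, and there are at most $2n+1$ distinct ways to start reading. So the level is at most $(2n+1)e^{-cq}$. For a large numerical $C_2$, both error probabilities are at most $1/4$. □

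#### 5.3.1. Proof of Lemma 7

Let $v=g(\cdot/M)$. By symmetry it suffices to consider the forward direction. For $s>M$, all $c_{ij}$ vanish. For $s<0$, condition on the number of points below $0$. The array $(c_{ij})$ is then an average of shifted copies of the array for $s=0$, so its $\ell^2$ norm is no larger.

For $s\in[0,M]$, we have $|c_{ij}|\le\|g\|_\infty^2\mathbb P(T_j\le M)$, and $\sum_{i<j}\mathbb P(T_j\le M)=M^2/2$. This gives the upper bound on $I$, and locally uniform convergence of the series. Each term is continuous in $(s/M,M)$ by Scheffé's lemma. Hence $I$ is continuous.

For $s=0$, we have $c_{12}=\frac12\int_0^\infty e^{-y}(\int_0^yv)^2dy$. This is positive unless $g=0$ almost everywhere.

Finally, let $\mathbf c$ and $\mathbf c'$ be the arrays at intensities $M$ and $kM$, for the same starting position in $[0,1]$. Colour the positive integers independently and uniformly with $k$ colours. Given a finitely supported array $\mathbf w$, copy it onto each colour class, enumerated increasingly. Let $\tilde{\mathbf w}$ be the sum of these $k$ copies. They have disjoint supports, so $|\tilde{\mathbf w}|^2=k|\mathbf w|^2$. Poisson thinning gives $\mathbb E\langle\tilde{\mathbf w},\mathbf c'\rangle=k\langle\mathbf w,\mathbf c\rangle$. Hence $k\langle \mathbf w,\mathbf c\rangle\le\sqrt k\,|\mathbf w|\,|\mathbf c'|$ for every $\mathbf w$, and so $|\mathbf c'|^2\ge k|\mathbf c|^2$. □

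### 5.4. Proof of the upper bounds in Theorems 3 and 4

Let $D$ solve (4). For Theorem 4, replace $d$ by $\bar d$ throughout. Let $r\in\mathcal F_\alpha$ satisfy $\varepsilon:=\|r-1\|\ge AD^{-\alpha}$, where the large constant $A$ is chosen last.

We use a Poisson sample of intensity $M=N/2$. Since $\varepsilon\le B$ and $\bar n\varepsilon^2\ge A^2$, both sample sizes are at least $A^2/B^2$. The probability of running out of observations is therefore arbitrarily small. Put $v=g(\cdot/M)$. By (1) and (4),
$$\mathcal E:=\int v^2\ge\frac{\bar n\varepsilon^2}{2B}\ge\frac{A^2}{2B}\sqrt{d(D)}.\tag{12}$$
The density $1+g(t)y$ is at most $B$, so each label has conditional second moment at most $B$. Fix $\eta=10^{-3}$.

*Step 1: a modulus of continuity.* Let $m=\lceil D\rceil$. Define $\Psi(x)=\sigma(x-1)/(\lambda x+1-\lambda)$ on $[1/B,B]$, and extend it continuously by constants. Then $\Psi$ is $\sigma B^2$-Lipschitz and $\Psi(1)=0$. Put $\phi(t(u))=\Psi(r_m(u))$, with $\phi=0$ outside $[0,1]$.

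We have $1/B\le t'\le B$, $\|r_m'\|\le2\pi m\varepsilon$ and $\|r_m-1\|_\infty\le\sqrt{2m}\,\varepsilon$. Therefore
$$\|g-\phi\|\le C\sigma\varepsilon/A,\qquad\|\phi'\|_{L^2(0,1)}\le C\sigma\varepsilon D,\qquad\|\phi\|_\infty\le C\sigma\varepsilon\sqrt D .$$
Allowing for the jumps of $\phi$ at $0$ and $1$, we get
$$\|g(\cdot+z)-g\|_{L^2(\mathbb R)}\le C\sigma\varepsilon\big(1/A+D|z|+\sqrt{D|z|}\big).$$
Also $\|g\|^2\ge\sigma^2\varepsilon^2/B$. So there is $\kappa\in(0,1]$, independent of $A$, such that for large $A$,
$$\int\big(v(x+z)-v(x)\big)^2dx\le\eta^2\mathcal E\quad\text{whenever }|z|\le2h,\qquad h:=\kappa N/D.\tag{13}$$

*Step 2: the case $h<8/\eta$.* Let $Q=\sum_iY_iY_{i+1}$, the sum running over consecutive points of the Poisson sample. Its null mean is zero. By Mecke's formula and Plancherel's theorem,
$$\mathbb E_rQ=\iint_{x<y}v(x)v(y)e^{-(y-x)}\,dx\,dy=\frac1{2\pi}\int\frac{|\hat v(\xi)|^2}{1+\xi^2}\,d\xi .$$
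The average of $|e^{\mathrm i\xi z}-1|^2$ over $z\in[0,2h]$ is at least $1$ when $|\xi|\ge1/h$. By (13), these frequencies carry at most a fraction $\eta^2$ of $\mathcal E$. Hence
$$\mathbb E_rQ\ge\frac{(1-\eta^2)\mathcal E}{1+h^{-2}}\ge c\,\mathcal E\,\frac{N^2}{D^2}.\tag{14}$$
By (12) and $d(D)\ge D^4N^{-3}$, this is at least $cA^2\sqrt N$.

Adding one labelled point changes $Q$ by at most three products of two labels. Poincaré's inequality thus gives $\operatorname{Var}Q\le9B^2M$ under both hypotheses. By Chebyshev's inequality, rejecting when $Q>6B\sqrt M$ detects $r$ for large $A$.

*Step 3: the case $h\ge8/\eta$, construction of a subspace.* Let $\ell=\lfloor\eta h\rfloor$, so that $8\le\ell\le N$ and $\ell\asymp N/D$. Let $J$ be the least multiple of $\ell$ with $J\ge N$. Divide $\{1,\dots,J\}$ into *cells* of $\ell$ consecutive indices. Group the cells into *segments* of $\ell$ consecutive cells, the last segment being possibly shorter.

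Let $\bar V\subset\mathbb R^J$ be the space of vectors that are constant on cells. It does not depend on $r$, and $\dim\bar V\le CD$.

Put $\bar v(y)=(2h)^{-1}\int_{-h}^hv(y+z)\,dz$. For a segment with first index $b$ and an integer $k$, define $e_{b,k}\in\bar V$ as follows. It vanishes outside the segment, and it equals $\bar v(b+(k+j)\ell)$ on the cell numbered $j=0,1,\dots$ of the segment. Let $V$ be spanned by the $e_{b,k}$ with $|k|\le1+\sqrt J/(\eta\ell)$. Then
$$\dim V\le C\min\Big\{D,\ \Big(1+\frac{D^2}N\Big)\Big(1+\frac D{\sqrt N}\Big)\Big\}\le C\,d(D).$$

Let $\theta=(v(T_i))_{i\le J}$ be the conditional mean of the padded word $Y=(Y_i)_{i\le J}$. We claim that, for large $A$, with probability at least $0.9$,
$$|\theta|^2\ge\mathcal E/2\qquad\text{and}\qquad\operatorname{dist}(\theta,V)^2\le\eta\mathcal E.\tag{15}$$

The full sum $\sum_iv(T_i)^2$ has mean $\mathcal E$ and variance $\int v^4\le B\mathcal E$. Also $\mathbb P(T_J\le M)\le1/M$. So the first inequality fails with arbitrarily small probability.

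For the second, Kolmogorov's inequality gives $\max_{i\le J}|T_i-i|\le\sqrt J/\eta$ outside an event of probability at most $\eta^2$. Call a segment *good* if $|T_i-T_b-(i-b)|\le h/2$ for all its indices $i$.

On a good segment, approximate $\theta$ by $e_{b,k}$ with $k=\lfloor(T_b-b)/\ell\rfloor$. Outside the exceptional event, this vector belongs to $V$. Its $i$th entry is a value of $\bar v$ at distance at most $2\ell+h/2\le h$ from $T_i$. The squared error at $i$ is therefore at most $\Omega(T_i)$, where
$$\Omega(x)=\frac1{2h}\int_{-2h}^{2h}\big(v(x+z)-v(x)\big)^2dz .$$
By (13), $\mathbb E\sum_i\Omega(T_i)\le2\eta^2\mathcal E$.

On the other segments, approximate $\theta$ by $0$. Extend the Poisson process to the whole line. If $i$ lies in a segment that is not good, then $|T_{i+j}-T_i-j|>h/4$ for some $|j|\le\ell^2$. For a point added at a fixed location, Kolmogorov's inequality bounds the probability of this event by $32\ell^2/h^2\le32\eta^2$. By Mecke's formula, these segments contribute at most $32\eta^2\mathcal E$ in expectation.

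By Markov's inequality, the second part of (15) fails with probability at most $34\eta+\eta^2$. This proves the claim.

*Step 4: the test.* Let $P$ be the orthogonal projector onto $V$ for Theorem 3, and onto $\bar V$ for Theorem 4. Its rank $R$ is at most $Cd(D)$ or $C\bar d(D)$, respectively. Its diagonal entries are at most $1/\ell\le1/8$, because $V\subset\bar V$.

Let $P^\circ$ be $P$ with its diagonal set to zero. It has operator norm at most $1$ and squared Frobenius norm at most $R$. Reject when $Q=Y^\top P^\circ Y>4\sqrt R$.

Under the null hypothesis, $Q$ has mean $0$ and variance at most $2R$, so the level is at most $1/8$. Under $r$, given positions satisfying (15),
$$\mathbb E[Q\mid T]\ge(1-2\eta-\tfrac18)|\theta|^2\ge\tfrac12|\theta|^2,\qquad\operatorname{Var}(Q\mid T)\le2B^2R+4B|\theta|^2 .$$
By (12), $|\theta|^2\ge cA^2\max(1,\sqrt R)$. Chebyshev's inequality shows that the power exceeds $3/4$ for large $A$.

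The tests used for Theorem 4 do not depend on $r$. □

### 5.5. Proof of the lower bounds in Theorems 3 and 4

#### 5.5.1. Building relative densities

Let $D\ge1$ and $\varepsilon=c_0D^{-\alpha}$, with $c_0$ small. Suppose that $\beta$ is smooth and $1$-periodic, with
$$\int_0^1\beta=0,\qquad\|\beta\|\ge\varepsilon/2,\qquad\|\beta^{(j)}\|_\infty\le C_j\varepsilon D^j\quad(j\ge0).\tag{16}$$
Take $f=1+(1-\lambda)\beta$ and $f_0=1-\lambda\beta$ on $[0,1]$. The pooled law is then uniform, and $g=\sigma\beta$ on $[0,1]$. For small $c_0$ we have $1/B\le r\le B$ and $\|r-1\|^2=\int_0^1\beta^2/f_0\ge\varepsilon^2/8$.

The function $r-1=(\beta/f_0)\circ F_0^{-1}$ extends to a smooth periodic function. With $k=\lceil\alpha\rceil$, the chain rule gives $\|r^{(k)}\|_\infty\le C\varepsilon D^k$. Thus
$$\|r-r_m\|\le C\varepsilon\min\{1,(D/m)^k\}\le Cc_0m^{-\alpha},$$
and $r\in\mathcal F_\alpha$ for small $c_0$.

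#### 5.5.2. Proof of Theorem 3(ii)

Let $D$ solve (4). Let $K\ge1$ be the largest power of two not exceeding $\max\{1,\min(D/\sqrt N,N/D)\}$. Put $\nu=\lceil D/K\rceil$, so that $D\le\nu K\le2D$. With Rudin–Shapiro signs $\zeta_k$, define
$$\beta(t)=\frac{\varepsilon}{\sqrt K}\sum_{k=K}^{2K-1}\zeta_k\cos(2\pi k\nu t).$$
Then $\|\beta\|=\varepsilon/\sqrt2$ and $\|\beta\|_\infty\le\sqrt2\,\varepsilon$. Bernstein's inequality for trigonometric polynomials gives (16).

Let $M=10^5N$, and let $v=\sigma\beta(\cdot/M)$ on the whole line. Put
$$a=\sigma\varepsilon,\qquad\xi=\frac{2\pi\nu}M,\qquad h=\frac1{K\xi}\asymp\frac ND,\qquad z_q=\mathbb Ee^{\mathrm iq\xi T_1}=\frac1{1-\mathrm iq\xi}.$$
We shall prove that
$$\mathcal I_M(v)\le CN^2a^4/d(D).\tag{17}$$
By (4), the right-hand side equals $Cc_0^4$. Proposition 1 then gives the result for small $c_0$. Since $v$ is even, it is enough to consider the forward direction, from an arbitrary $s$.

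*Case $D\le\sqrt N$.* Here $d(D)=1$, and (17) follows from $|c_{ij}|\le2a^2$.

*Case $\sqrt N<D\le N$.* The choice of $K$ gives
$$1\le K\le h,\qquad K^2\le1/\xi\le h^2,\qquad1/\xi\le C\sqrt N,\qquad d(D)\asymp KN/h^2.\tag{18}$$
Write $v(x)=\sum_lv_le^{\mathrm il\xi x}$, where $K\le|l|<2K$ and $|v_l|=a/(2\sqrt K)$. By independence of the increments of $T$,
$$c_{i,i+j}=\sum_lb_{il}\,z_l^j,\qquad b_{il}=\sum_kv_kv_l\,e^{\mathrm i(k+l)\xi s}z_{k+l}^i .$$

We first sum over $j$. For any complex numbers $b_l$, indexed by $K\le|l|<2K$, we claim that
$$\sum_{j\ge1}\Big|\sum_lb_lz_l^j\Big|^2\le Ch^2\sum_l|b_l|^2.\tag{19}$$
Indeed, let $\Phi(x)=\sum_lb_le^{\mathrm il\xi x}$ and $j_0=\lceil h^2\rceil$. The inner sum is $\mathbb E\Phi(T_j)$. Since $\sum_{j\le j_0}\gamma_j(x)=\mathbb P(T_{j_0}>x)$, the terms with $j\le j_0$ contribute at most
$$\int_0^\infty|\Phi(x)|^2\,\mathbb P(T_{j_0}>x)\,dx\le\Big(j_0+\frac{2\pi}\xi\Big)\sum_l|b_l|^2\le Ch^2\sum_l|b_l|^2 .$$
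Here we used that the weight decreases from $1$ and has integral $j_0$, while $|\Phi|^2$ has period $2\pi/\xi$ and mean $\sum|b_l|^2$. Passing to the next $j_0$ terms replaces $b_l$ by $b_lz_l^{j_0}$, and $|z_l|^{2j_0}\le(1+h^{-2})^{-j_0}\le1/2$. Summing the geometric series proves (19).

We next sum over $i$. For fixed $l$, the sequence $(b_{il})_i$ is a combination of the sequences $(z_q^i)_i$ with $|q|<4K$, and its coefficients have modulus at most $a^2/K$. For $q,q'\ne0$,
$$\sum_{i\ge1}(z_q\bar z_{q'})^i=\frac1{qq'\xi^2+\mathrm i(q'-q)\xi}.$$
The modulus is $(q\xi)^{-2}$ if $q=q'$, and is at most $1/\xi$ otherwise. Separating the term $q=0$ and using (18), we get
$$\sum_{i\le M}|b_{il}|^2\le\frac{Ca^4}{K^2}\Big(M+\frac1{\xi^2}+\frac{K^2}\xi\Big)\le\frac{Ca^4N}{K^2}.$$
There are $2K$ values of $l$. Together with (19), this gives $\mathcal I_M(v)\le Ca^4Nh^2/K$, which is (17) by (18).

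*Case $D>N$.* Here $K=1$, $v(x)=\pm a\cos(x/h)$ and $d(D)\asymp N/h^4$. We have
$$c_{i,i+j}=\frac{a^2}2\operatorname{Re}\big[z_1^j+e^{2\mathrm is/h}z_2^iz_1^j\big].$$
Moreover,
$$\operatorname{Re}z_1=|z_1|^2\le h^2,\qquad\sum_{j\ge1}|z_1|^{2j}=h^2,\qquad\sum_{i\ge1}|z_2|^{2i}=h^2/4 .$$
Treating $j=1$ separately gives $\sum_{j\ge1}(\operatorname{Re}z_1^j)^2\le2h^4$. Hence $\mathcal I_M(v)\le Ca^4Nh^4$, which is (17). □

#### 5.5.3. Lower bound in Theorem 4

The second term of $\bar\rho$ is at most $\rho$, so Theorem 3(ii) covers it. For the first term we use Ingster's argument.

Take $D=\lceil\bar n^{2/(4\alpha+1)}\rceil$. Let $\phi$ be smooth and compactly supported in $(0,1)$, with integral $0$ and norm $1$. For independent fair signs $\zeta_k$, the function $\beta_\zeta(t)=\varepsilon\sum_{k=0}^{D-1}\zeta_k\phi(Dt-k)$, extended periodically, satisfies (16).

Observe $100N$ mixture draws, with their values and labels. Compare the law averaged over $\zeta$ with the law under $f=f_0=1$. Then
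$$1+\chi^2=\mathbb E\big(1+\sigma^2\langle\beta_\zeta,\beta_{\zeta'}\rangle\big)^{100N}\le\cosh(100\,\bar n\varepsilon^2/D)^D\le e^{Cc_0^4}.$$
For small $c_0$, subsampling gives $\mathrm{TV}<1/2$ at sizes $(n,n_0)$. So no single test detects all these alternatives. □

### 5.6. Proofs for the examples

(a) Since $|g|\le\varepsilon$, Lemma 7 gives $N_r\ge\varepsilon^{-2}$. Theorem 3(i) with $\alpha=1$ gives $n^*(r)\le C\varepsilon^{-2}$. The lower bound of Theorem 2 completes the comparison.

(b) Starting at $s=M/2$ and moving forward gives $c_{ij}=\mathbb P(T_j<Mw)/4$. Hence $N_r\le C/w$.

Now apply (5) to the word of $M=100N$ mixture draws. Let $K$ and $K'$ count the points of the two copies that fall in $[1/2-w,1/2+w)$. The product in (5) is at most $2^K$, and it equals $1$ unless the two sets of ranks in this window meet.

Given $K$, the number of points to the left of the window is binomial with parameters $(M-K,1/2)$. So, given $K$ and $K'$, the two sets meet with probability at most $C(K+K')/\sqrt M$. Therefore
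$$\chi^2\le C\,\mathbb E[2^K(K+K')]/\sqrt M\le Cw\sqrt M\,e^{2Mw}.$$
This tends to $0$ with $w$, uniformly over $Mw\le\frac18\ln(1/w)$. Subsampling and Lemma 5 give $n^*(r)\ge cw^{-1}\ln(1/w)$. The upper bound of Theorem 2 completes the comparison.

(c) Here $1/3\le r\le3$, and (13) holds directly for a small numerical $\kappa$, with $\mathcal E=N/16$. For $N\le D$, (14) shows that the runs statistic has mean at least $cN^3/D^2$, while its variance is at most $CN$. So $N=CD^{4/5}$ observations suffice.

On the other hand, $v=g(\cdot/M)$ has a primitive that is supported in $[0,M]$ and bounded by $M/D$. As in Lemma 7, we may take $s\in[0,M]$. Integration by parts gives, with $T_0=0$,
$$|\mathbb Ev(s\pm T_i)|\le C\frac MD\min\big\{i^{-1/2},\ \mathbb P(T_{i-1}\le M)\big\}.$$
The squares of these means sum to at most $C(M/D)^2\ln(2+M)$. This stays below $1$ for $M\le cD/\sqrt{\ln D}$. □
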